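# On the Limits of Thompson Sampling for Smooth Bandits under a Fixed Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grant and Leslie (2020) bounded the Bayesian regret of Thompson Sampling for reward functions on $[0,1]$ with $M$ Lipschitz derivatives. They also gave a minimax lower bound of order $T^\beta$, where $\beta=(M+2)/(2M+3)$, and asked whether the algorithm is inherently suboptimal. That lower bound changes the instance with the horizon, whereas a prior is chosen once. For every $M\ge1$ we determine which regret curves a fixed prior can force. For nonincreasing $\varphi$, some prior keeps the regret of Thompson Sampling above $T^\beta(\log\log T)^{1-\beta}\varphi(T)$ for all large $T$ if and only if $\sum_T\varphi(T)/T<\infty$. For the Bayes-optimal policy the same test holds without the iterated logarithm, and one prior-free algorithm attains it. In this sense Thompson Sampling is suboptimal by exactly the factor $(\log\log T)^{1-\beta}$.

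## 1 Introduction

Thompson Sampling (TS) draws a reward function from the current posterior and plays its maximiser. Grant and Leslie (2020) showed that, for functions with $M$ Lipschitz derivatives, its Bayesian regret is $O(T^{(2M^2+11M+10)/(4M^2+14M+12)})$ under every prior. They compared this with a lower bound $\Omega(T^\beta)$. Throughout we write
$$\beta=\frac{M+2}{2M+3},\qquad \alpha=1-\beta=\frac{M+1}{2M+3}.$$

The minimax bound does not fully answer how far such a guarantee can be improved, because its hard instance is tuned to one horizon. We show that no prior is that hard at all horizons, and we construct priors that come as close as possible. The limit turns out to be different for TS and for an optimal policy.

### 1.1 Model

Let $\mathcal F=\mathcal F_{C,M,L}$ contain the functions $[0,1]\to[0,C]$ whose derivatives of orders $0,\dots,M$ are $L$-Lipschitz. The reward function $f$ is drawn from a prior on $\mathcal F$. In round $t$ the decision-maker chooses $a_t\in[0,1]$ and observes $R_t=f(a_t)+\eta_t$. The noise is i.i.d. and sub-exponential: $\mathbb Ee^{\lambda\eta_t}\le e^{\lambda^2\sigma^2/2}$ for $|\lambda|\le1/b$. The history after $t$ rounds is $\mathcal H_t$.

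TS draws $\tilde f_t$ from the exact posterior given $\mathcal H_{t-1}$ and plays a maximiser $a_t$, chosen by a fixed measurable rule. Let $a^*$ be the maximiser that this rule assigns to $f$. Write $g^*=\max g$ and $\Delta=f^*-f$. The frequentist and Bayesian regrets are
$$Reg(T)=\mathbb E\Big[\sum_{t\le T}\Delta(a_t)\,\Big|\,f\Big],\qquad BR(T)=\mathbb E\,Reg(T).$$
We reserve $BR$ for TS. We write $BR^*(T)$ for the infimum of the Bayesian regret over all algorithms, which may know the prior and $T$. Constants in $\lesssim$ depend only on $C,M,L,\sigma,b$.

### 1.2 Related Work

Liu, Wang and Singh (2021) attained $T^\beta$ up to logarithmic factors with a local-polynomial UCB algorithm. The argument of Russo and Van Roy (2014) transfers confidence bounds of this kind to TS, so we do not regard the exponent $\beta$ as new. Gouverneur et al. (2025) give an information-theoretic analysis of TS for Lipschitz rewards. For finitely many arms, Bubeck and Liu (2013) proved that TS has minimax order under every prior.

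For a single Lipschitz instance, Kleinberg (2005) and Kleinberg, Slivkins and Upfal (2019) show that every exponent below the minimax one can be forced infinitely often. Potfer and Perchet (2026) give instance-dependent bounds that match up to logarithmic factors. Antos and Lugosi (1998) study fixed-distribution lower bounds in learning theory. To our knowledge, none of this work identifies the boundary for a fixed prior.

Minimax lower bounds with an extra logarithmic factor have been stated by Singh (2021) and Paquier et al. (2026). Theorem 2 below excludes such a factor in our model. Ozaki and Liu (2026) discuss the same issue for Lipschitz functions.

Our proofs borrow several tools:

- posterior exchangeability from Russo and Van Roy (2014);
- power potentials from Lattimore and Szepesvári (2019);
- barycentric spanners from Awerbuch and Kleinberg (2008);
- selection by successive halving from Feige et al. (1994) and Even-Dar et al. (2006).

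Lemma 1 is a Carleson packing estimate, related to the lemma of Colombini, Jannelli and Spagnolo (1983) on roots of smooth nonnegative functions.

### 1.3 Key Contributions and Structure

We prove two exact integral tests, one for TS and one for the Bayes-optimal policy. The example that separates them is a flat reward function with rare dips at many scales.

Section 2 gives the upper bounds. Section 3 gives the lower bounds and compares the two. Section 4 concludes, and the appendices contain the proofs.

## 2 Regret Upper Bounds

Our first result bounds the regret of TS at all horizons jointly.

**Theorem 1.** *Let $M\ge1$. For every prior on $\mathcal F$,*
$$\sum_{T\ge3}\frac{BR(T)}{T^{1+\beta}(\log\log T)^{\alpha}}\lesssim1.$$

Since $BR$ is nondecreasing, this implies $BR(T)\lesssim T^\beta(\log\log T)^\alpha$. It also says more than a bound at each horizon could: even $BR(T)\asymp T^\beta$ would make the series diverge.

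The reason for convergence is that a given part of the action space can be only slightly suboptimal at essentially one scale. To force regret at many scales, a prior must divide length or probability among them. The main technical difficulty is that TS also loses reward when it underestimates $f^*$. We control this by showing that its actions contain a uniform sample from a shrinking set.

A different algorithm removes the iterated logarithm.

**Theorem 2.** *Let $M\ge1$. There is an algorithm, using neither a prior nor the horizon, such that for every $f\in\mathcal F$,*
$$\sum_{T\ge1}\frac{Reg(T)}{T^{1+\beta}}\lesssim1.$$

In particular, its regret is $O(T^\beta)$ uniformly over $\mathcal F$, and $o(T^\beta)$ on each function.

## 3 Regret Lower Bounds

In this section the noise is standard Gaussian, and $\varphi$ is a positive nonincreasing sequence.

### 3.1 Priors That Are Hard at Every Horizon

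**Theorem 3.** *Let $M\ge0$ and $\sum_T\varphi(T)/T<\infty$. There is a prior on $\mathcal F$, under which $f$ has a unique maximiser, such that*
$$BR(T)\ge T^\beta(\log\log T)^\alpha\varphi(T)\quad\text{for all large }T.$$

The intuition is as follows. Place dips in a flat function at $K$ different scales, each scale occupying a random fraction of about $1/K$ of the interval. Any particular dip is then unlikely a priori. TS keeps playing in it until the log-likelihood ratio reaches order $\log K$. One prior can serve $K\asymp\log T$ scales at once, and this delay produces the iterated logarithm.

For general algorithms, a mixture of the usual hard instances suffices.

**Theorem 4.** *Let $M\ge0$ and $\sum_T\varphi(T)/T<\infty$. There is a prior on $\mathcal F$ such that $BR^*(T)\ge T^\beta\varphi(T)$ for all large $T$.*

### 3.2 Comparing Upper and Lower Bounds

Theorems 1–4 immediately give the following.

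**Corollary.** *For $M\ge1$ the following are equivalent.*

1. $\sum_T\varphi(T)/T<\infty$.
2. *Some prior has $BR(T)\ge T^\beta(\log\log T)^\alpha\varphi(T)$ for all large $T$.*
3. *Some prior has $BR^*(T)\ge T^\beta\varphi(T)$ for all large $T$.*

For example, no prior keeps TS above $T^\beta/\log T$. On the other hand, one prior keeps TS above
$$\frac{T^\beta}{\log T\,\log\log T}$$
at all large horizons, and no prior does this to the algorithm of Theorem 2.

The separation also has a finite-horizon form. For large $N$,
$$\sup_{\text{priors}}\sum_{T\le N}\frac{BR(T)}{T^{1+\beta}}\asymp(\log\log N)^\alpha,\qquad \sup_{\text{priors}}\sum_{T\le N}\frac{BR^*(T)}{T^{1+\beta}}\asymp1.\tag{1}$$
The upper bounds follow from Theorems 1 and 2. The lower bounds are proved in Appendix D.

## 4 Conclusion

For every finite $M\ge1$, the corollary gives the exact limit on the regret curves that one prior can force. TS has the optimal exponent, but it misses the optimal curve by a power of $\log\log T$.

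Two limitations remain. For $M=0$ we prove Theorem 1 only with exponent $4/3$ in place of $\alpha=1/3$ (see the end of Appendix B), and we do not prove Theorem 2. Also, the separation concerns all horizons together. It does not show that TS exceeds the minimax order at any single horizon.

## Appendix A: Notation and a Packing Lemma

Put $s=M+1$, $q=4s$ and $\epsilon_j=q^{-sj}$. Then $(2s+1)\alpha=s$, $(2s+1)\beta=s+1$ and $1/3\le\alpha<1/2$.

A *level-$j$ cell* is an interval $[iq^{-j},(i+1)q^{-j})\subset[0,1]$, with the last one closed. Each cell has $q$ children. Unless stated otherwise, $j$ is the level of the cell $I$, and $\|\cdot\|_I$ is the supremum norm on $I$. By Taylor's theorem, each $g\in\mathcal F$ is within $L\epsilon_j$ on $I$ of a polynomial of degree at most $M$.

Fix a constant $K_0\ge C$. *Shell $i$* is the set $\{K_0\epsilon_{i+1}<\Delta\le K_0\epsilon_i\}$. With $\sup\emptyset=0$, define
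$$\theta_I=\epsilon_j^{-1}\sup\{\Delta(x):x\in I,\ \Delta(x)\le K_0\epsilon_j\}.$$

**Lemma 1.** *Let $M\ge1$.*

*(a) For measurable $g\ge0$, we have $\sum_I\theta_I|I|\inf_Ig\lesssim\int g$.*

*(b) Let $U_0\supset U_1\supset\cdots$ be nonempty, with $U_j$ a union of level-$j$ cells. For fixed $a\in(0,1)$,*
$$\sum_j|U_j|^{a-1}\sum_{I\subset U_j\text{ of level }j}\theta_I|I|\lesssim1.$$

*Proof.* Let $\mathcal C$ consist, for all $i$, of the level-$i$ cells that meet shell $i$. Take such a cell $J$, and $x\in J$ with $\Delta(x)>y:=K_0\epsilon_{i+1}$.

A bounded number of levels below $J$, the cell containing $x$ carries a polynomial $P$ within $y/10$ of $\Delta$. On that cell $\sup|P|\ge0.9y$. By Markov's inequality for derivatives of polynomials, a bounded number of levels further down there is a cell $E_J$ on which $|P|\ge0.45y$. Hence $\Delta\ge0.35y$ on $E_J$.

Members of $\mathcal C$ more than a bounded number of levels below $J$ contain points with smaller gap than this, so they miss $E_J$. The sets $E_J$ therefore have bounded overlap. Since $|E_J|\gtrsim|J|$, we get $\sum_{J\in\mathcal C}|J|\inf_Jg\lesssim\int g$. Finally,
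$$\theta_I|I|\lesssim\sum_{i\ge j}q^{-(s-1)(i-j)}\sum_{J\in\mathcal C\text{ of level }i,\ J\subset I}|J|.$$
Summing over $I$ gives (a), because $s\ge2$.

For (b), apply (a) to $g(x)=\sup\{|U_j|^{a-1}:x\in U_j\}$. This function satisfies $|\{g>y\}|\le y^{-1/(1-a)}$. ∎

We also use the following fact. If $1\ge x_0\ge x_1\ge\cdots\ge0$ and $\rho\in(0,1)$ is fixed, then
$$\sum_{i\le j}\rho^{j-i}x_i\lesssim x_j+z_j,\qquad\text{where }z_j\ge0\text{ and }\sum_jz_j\lesssim1.\tag{2}$$
Indeed, take $z_j=\sum_{i\le j}\rho^{j-i}(x_i-x_j)$. Its sum is at most $\sum_mm\rho^m$ by telescoping.

## Appendix B: Proof of Theorem 1

Put $w_t=t^{-\beta}(\log\log(t+20))^{-\alpha}$. Since $\sum_{T\ge t}w_T/T\lesssim w_t$, it suffices to prove
$$\sum_tw_t\,\mathbb E\Delta(a_t)\lesssim1.$$
Given $\mathcal H_{t-1}$, the pairs $(f,a^*)$ and $(\tilde f_t,a_t)$ are i.i.d. We refer to this as exchangeability.

### B.1 An adaptive partition

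Let $\pi_t$ be the law of $a^*$ given $\mathcal H_{t-1}$, and put
$$p_t(I)=\frac{\pi_t(I)}{|I|},\qquad\Lambda_t(I)=\sum_{r<t}\pi_r(I),\qquad\ell_j=\log(j+3),\qquad n_j=8q\ell_j\epsilon_j^{-2}.$$
Each $p_t(I)$ is a bounded martingale. In round $t$, a cell $I$ is

- *full* if $\Lambda_t(I)\ge n_j$;
- *active* if it is not full and all its proper ancestors are full;
- *covered* if every child $J$ has $\Lambda_t(J)\ge\ell_j\epsilon_j^{-2}$.

The active cells partition $[0,1]$. Let $I_t(x)$ be the active cell containing $x$, and put $h_t(x)=\epsilon_j$, where $j$ is its level.

A cell is active during an interval $[\tau_I,\tau_I')$, whose endpoints may be infinite. Let $p_I^*$ be the supremum of $p_t(I)$ over that interval, and put $c_I=|I|(p_I^*)^\beta\mathbb 1\{\tau_I'<\infty\}$.

If $I$ becomes full, it gains at least $n_j/2$ in $\Lambda$ while active. Thus $\tau_I'\ge n_j/(2|I|p_I^*)$, and also $\tau_I'\ge n_j$. Using $\epsilon_j^{2\beta-1}=|I|^\alpha$, we obtain
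$$n_j\epsilon_jw_{\tau_I'}\lesssim c_I.\tag{3}$$

Call a full cell $I$ *marked* if, while it was active, some child $J$ had
$$p_t(J)\notin[\tfrac12p_{\tau_I}(I),\,2p_{\tau_I}(I)].$$
A full unmarked cell is covered, since each child had at least a fraction $1/(4q)$ of its mass throughout. Let $m(I)$ be the number of marked proper ancestors of $I$.

**Lemma 2.** *Let $p^*(x)=\sup_{I\ni x}p_I^*$. Then $\mathbb E\int(p^*)^\beta\lesssim1$. Moreover, for some constant $\gamma>1$,*
$$\mathbb E\sum_{I\text{ marked}}\gamma^{m(I)}c_I\lesssim1.$$

*Proof.* Along each branch, stop at the first active cell whose density exceeds $y$. The stopped cells are disjoint. By optional stopping, their expected total posterior mass at the stopping times is the probability that one of them contains $a^*$. Hence $\mathbb E|\{p^*>y\}|\le1/y$, which proves the first claim.

For the second claim, condition on the history at time $\tau_I<\infty$, and let $p=p_{\tau_I}(I)$. We may assume $p>0$. Let $\mathcal M$ be the event that a child's density lies outside $[p/2,2p]$ while $I$ is active. Let $\tau$ be the first such time, or $\tau_I'$ if there is none, using martingale limits at infinity. Put
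$$Y_I=\mathbb 1_{\mathcal M}\,|I|\max\{p,\max_Jp_\tau(J)\}^\beta.$$

The function $p^\beta+\beta p^{\beta-1}(y-p)-y^\beta$ is nonnegative. Outside $[p/2,2p]$ it is at least a constant times $\max(p,y)^\beta$. Optional stopping therefore gives, for a constant $c>0$,
$$\mathbb E\sum_J|J|p_\tau(J)^\beta\le|I|p^\beta-c\,\mathbb EY_I.$$

Write $\phi_I=|I|p_{\tau_I}(I)^\beta\mathbb 1\{\tau_I<\infty\}$ and take $\gamma=1+c/2$. Since $p_t(J)^\beta$ is a supermartingale,
$$\mathbb E\Big[\gamma^{\mathbb 1_{\mathcal M}}\sum_J\phi_J\Big]\le\phi_I-\frac c2\mathbb EY_I.$$
Multiply by $\gamma^{m(I)}$ and telescope down the tree. This yields $\mathbb E\sum_I\gamma^{m(I)}Y_I\le2/c$.

Before $\tau$ we have $p_t(I)\le2p$. After $\tau$, the maximal inequality bounds the conditional expectation of $\sup_{t\ge\tau}p_t(I)^\beta$ by a constant times $p_\tau(I)^\beta$. So $\mathbb E[c_I\mathbb 1_{\mathcal M}]\lesssim\mathbb EY_I$, conditionally on the history at $\tau_I$. ∎

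### B.2 Confidence widths

An active cell is *irregular* if its parent is marked. It *overflows* once it has been played at least $4n_j$ times since activation.

For an irregular cell $I$, put $m=m(I)\ge1$. Let $v(x)=(1,y,\dots,y^M)^\top$, where $y=(x-\inf I)/|I|$, and set
$$\Gamma_t=n_jq^{-4sm}\mathrm{Id}+\sum_{\tau_I\le r<t,\ a_r\in I}v(a_r)v(a_r)^\top.$$
For $x\in I$ define
$$d_t(x)=\sqrt{m\ell_j}\,\min\{1,\|v(x)\|_{\Gamma_t^{-1}}\}$$
before overflow, and $d_t(x)=1$ afterwards. On all other active cells put $d_t=0$.

**Lemma 3.** *There are a constant $K_1\ge C$ and statistics $\zeta_{I,t}(g)\ge0$, determined by $g$ and $\mathcal H_{t-1}$, with the following properties. The variable $\zeta_I=\sup_t\zeta_{I,t}(f)$ satisfies*
$$\mathbb P(\zeta_I>y\mid f)\lesssim(j+3)^{-40}e^{-cy},\qquad y\ge0.\tag{4}$$
*For $g,g'\in\mathcal F$, put $W=1+\zeta_{I,t}(g)+\zeta_{I,t}(g')$. In round $t$:*

*(a) if $I$ is covered, then $\|g-g'\|_I\le K_1\epsilon_jW$;*

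*(b) if $I$ is active and $x\in I$, then $|g-g'|(x)\le K_1(\epsilon_j+d_t(x))W$.*

*Proof.* We use two statistics.

*Child averages.* For a child $J$ of $I$, let
$$S_J(g)=\sum_r\Big(R_r\mathbb 1\{a_r\in J\}-\int_Jg\,d\pi_r\Big),$$
where the sum stops when $\Lambda(J)$ first reaches $\ell_j\epsilon_j^{-2}$. Once $I$ is covered, put $Z_I(g)=\epsilon_j\max_J|S_J(g)|$. Until then put $Z_I(g)=0$.

For $g=f$ and small $|\lambda|$, each increment has conditional moment generating function at most $\exp(O(\lambda^2\pi_r(J)))$. Take $\lambda=\pm c\epsilon_j$. Given $f$, we find that $Z_I(f)\lesssim\ell_j+z$ except with probability $O(e^{-z})$.

Subtract $S_J(g')$ from $S_J(g)$ and apply the intermediate value theorem. Each child then has a point in its closure where
$$|g-g'|\le\epsilon_j(Z_I(g)+Z_I(g'))/\ell_j.$$
Interpolating at such points in $s$ nonadjacent children gives, for covered $I$,
$$\|g-g'\|_I\lesssim\epsilon_j\big(1+(Z_I(g)+Z_I(g'))/\ell_j\big).\tag{5}$$

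*Local least squares.* Choose a maximal subset of $\mathcal F$ that is $(2L+1)\epsilon_j$-separated in $\|\cdot\|_I$. Let $[g]$ be a member nearest to $g$. The members' Taylor polynomials are $\epsilon_j$-separated. So a ball of radius $B\epsilon_j$, with $B\ge1$, contains $O(B^s)$ members.

Put $\lambda=\min\{1/(2\sigma^2),1/(Cb)\}$. With sums over plays in $I$ during $[\tau_I,t)$, define
$$Z'_{I,t}(g)=\max_{D}\Big\{\sum_r(R_r-g(a_r))D(a_r)-\tfrac14\sum_rD(a_r)^2-\tfrac{s+1}\lambda\log\big(1+\|D\|_I/\epsilon_j\big)\Big\},$$
where $D+[g]$ ranges over the subset. Taking $D=0$ shows $Z'\ge0$. The exponential supermartingale inequality and a union bound give
$$\mathbb P\big(\sup_tZ'_{I,t}(f)>z\mid f\big)\lesssim e^{-\lambda z}.$$

Add the defining inequality for $g$ with $D=[g']-[g]$ to the one for $g'$ with $-D$. Since $\|g'-g-D\|_I\lesssim\epsilon_j$, before overflow we obtain
$$\sum_r(g-g')^2(a_r)\lesssim\ell_j+Z'_{I,t}(g)+Z'_{I,t}(g')+\log(1+\|g-g'\|_I/\epsilon_j).\tag{6}$$

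*Combining the statistics.* Define
$$\zeta_{I,t}(g)=\Big(\big[\max_{I'\supseteq I}Z_{I'}(g)+Z'_{I,t}(g)\big]/\ell_j-K_2\Big)_+,$$
with each $Z_{I'}$ evaluated in round $t$. For large $K_2$, a union bound gives (4). Inequality (5) gives (a), and also (b) when the parent of $I$ is unmarked. For the root and for overflowing irregular cells, (b) is trivial.

In the remaining case, either one of the nearest $m+1$ proper ancestors is unmarked, or $m=j$. Apply (5) to that ancestor, or use $|g-g'|\le C$, to get
$$\|g-g'\|_I\lesssim q^{2sm}\epsilon_jW.$$
Let $\vartheta$ be the coefficient vector of the Taylor polynomial of $g-g'$ in the basis $v$. The last bound and (6) give $\|\vartheta\|_{\Gamma_t}^2\lesssim m\ell_jW^2$. Cauchy–Schwarz and $|g-g'|\le C$ now prove (b). ∎

Put $\bar d_t=h_t+d_t$ and
$$e_t=K_1\sum_{x\in\{a^*,a_t\}}\bar d_t(x)\big(\zeta_{I_t(x),t}(f)+\zeta_{I_t(x),t}(\tilde f_t)\big).$$
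Lemma 3(b) then reads
$$|f-\tilde f_t|(x)\le K_1h_t(x)+K_1d_t(x)+e_t,\qquad x\in\{a^*,a_t\}.\tag{7}$$

**Lemma 4.** *We have $\sum_tw_t\mathbb Ed_t(a^*)=\sum_tw_t\mathbb Ed_t(a_t)\lesssim1$. For $T\ge2$ we have $\sum_{t\le T}\mathbb Ee_t\lesssim T^\beta(\log T)^{-8}$. In particular, $\sum_tw_t\mathbb Ee_t\lesssim1$.*

*Proof.* The number $N$ of plays in $I$ while it is active satisfies $\mathbb Ee^N\le e^{(e-1)(n_j+1)}$. So the number $O_I$ of plays after overflow has $\mathbb EO_I^2\lesssim e^{-n_j}$. Consequently $\sum_I\mathbb E[O_I(1+\zeta_I)]\lesssim1$.

For the other plays we use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11). It states that if $\Gamma^{(0)}\succ0$ and $\Gamma^{(k)}=\Gamma^{(k-1)}+v_kv_k^\top$, then
$$\sum_{k\le n}\min\{1,\|v_k\|^2_{(\Gamma^{(k-1)})^{-1}}\}\le2\log\frac{\det\Gamma^{(n)}}{\det\Gamma^{(0)}}.$$
In an irregular cell the right side is $O(m)$. Over its plays before overflow we therefore have
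$$\sum d_t(a_t)^2\lesssim m^2\ell_j,\qquad\sum d_t(a_t)\lesssim m\,n_j\epsilon_j.\tag{8}$$
Apply (3) to the marked parent and use Lemma 2. Together with exchangeability, this proves the first claim.

Exchangeability also gives
$$\mathbb Ee_t\lesssim\mathbb E[\bar d_t(a_t)\zeta_{I_t(a_t)}]+\mathbb E[\bar d_t(a^*)\zeta_{I_t(a^*)}].$$
By time $T$, only levels $j\lesssim\log T$ occur. At level $j$, at most $O(k_j)$ cells have been active, where
$$k_j=\min\{q^j,T\epsilon_j^2\}\le T^{2\beta-1}.$$

Consider the first expectation, summed over $t\le T$. Plays after overflow contribute $O(1)$ in total. By (4), the maximum of $\zeta_I$ over level $j$ has mean $O(j+1)$. By (8) and $m\le j$, the other plays at level $j$ contribute at most a constant times
$$(j+1)^2\epsilon_j^{-1}\min\{q^j(j+1)^{-40},\,T\epsilon_j^2(j+1)\}\le T^\beta(j+1)^{3-40\alpha}.$$
Here we bounded the minimum by the geometric mean with weights $\alpha,\beta$.

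For the second expectation, apply Cauchy–Schwarz at each level. Use exchangeability and (8) for the factor $\bar d_t(a^*)^2$, and (4) for the other factor. Level $j$ contributes $O\big((k_jT)^{1/2}(j+1)^{-18}\big)$.

For small $c>0$, the levels $j\le c\log T$ contribute a power of $T$ strictly below $T^\beta$ in both bounds. The other levels contribute $O(T^\beta(\log T)^{-8})$. ∎

### B.3 Underestimation of the optimal value

From now on take $K_0=4K_1$ in the definition of $\theta_I$. Put $G_t=(f^*-\tilde f_t^*)_+$. By (7),
$$G_t\le K_1h_t(a^*)+K_1d_t(a^*)+e_t.\tag{9}$$

**Lemma 5.** $\sum_tw_t\mathbb EG_t\lesssim1$.

*Proof.* **Step 1: a shrinking set.** For each $u\in\{1,\frac12,\frac14,\dots\}$ we run the following procedure alongside TS. It does not affect the actions.

Start with $U_0=[0,1]$ and $T_0=1$. Stage $j$ consists of the rounds in $[T_j,T_{j+1})$, where
$$\lambda_j=u|U_j|^{-1/2},\qquad T_{j+1}=2T_j+\lceil n_{j+1}q^{j+1}/\lambda_j\rceil.$$
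At the start of each round of stage $j$, delete every remaining level-$(j+1)$ cell $J$ with $p_t(J)<\lambda_j$. Let $U_{j+1}$ be what remains at the end of the stage. Stop if it is empty.

Every level-$(j+1)$ cell of $U_{j+1}$ is full by time $T_{j+1}$. Also $T_j\ge2^j$, and $T_{j+1}\lesssim T_j-T_{j-1}$ for $j\ge1$.

By optional stopping, the probability that $a^*$ is ever deleted is at most
$$\mathbb E\sum_ju|U_j|^{-1/2}(|U_j|-|U_{j+1}|)\le u\int_0^1x^{-1/2}dx=2u.$$
Let $u^*$ be the largest $u$ for which $a^*$ is never deleted. Since $2\alpha<1$,
$$\mathbb E(u^*)^{-2\alpha}\lesssim1.\tag{10}$$

Let $\omega_j=\epsilon_j\sum_{t\in\text{stage }j}w_t$. Then $\omega_j\lesssim\epsilon_j(T_{j+1}/\ell_j)^\alpha$. Expanding the recursion for $T_{j+1}$ and using (2) gives
$$\omega_j\lesssim u^{-\alpha}\sum_{i\le j}(2^\alpha q^{-s})^{j-i}|U_i|^{\alpha/2}\lesssim u^{-\alpha}(|U_j|^{\alpha/2}+z_j).\tag{11}$$

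Call $j\ge2$ *calm* if
$$|U_j|\ge\big(1-\tfrac1{2q^2}\big)|U_{j-2}|\qquad\text{and}\qquad u|U_j|^{1/2}\ge j^{-6}.$$
If the first condition fails, then $|U_j|^{\alpha/2}\lesssim|U_{j-2}|^{\alpha/2}-|U_j|^{\alpha/2}$. If the second fails, then $|U_j|^{\alpha/2}\le u^{-\alpha}j^{-2}$. Counting $j=0,1$ as not calm, we obtain
$$\sum_{j\text{ not calm}}\omega_j\lesssim u^{-2\alpha}.\tag{12}$$

**Step 2: a uniform sample.** In a round $r$ of stage $j-1$, let $V_r$ be the union of the level-$(j-2)$ cells from which nothing has yet been deleted. These cells are covered and have density at least $\lambda_{j-1}$.

Let $\nu_r$ choose one of them uniformly and then draw from $\pi_r$ conditioned on it. Put $\chi_r=d\nu_r/d\pi_r$. Set $\chi_r=0$ instead if $V_r$ is empty or this density exceeds $2j^6$ somewhere. Thus $\chi_r$ is determined by $\mathcal H_{r-1}$.

If $j$ is calm, then throughout stage $j-1$,
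$$|V_r|\ge|U_{j-2}|-q^2(|U_{j-2}|-|U_j|)\ge|U_{j-2}|/2.$$
It follows that $d\nu_r/d\pi_r\le1/(\lambda_{j-1}|V_r|)\le2j^6$, so the exceptional definition is not used.

For $g\in\mathcal F$ define
$$\Xi_t(g)=\frac1t\sum_{(u,j)}\Big|\sum_{r<t,\ r\in\text{stage }j-1}\Big(\chi_r(a_r)R_r-\int\chi_rg\,d\pi_r\Big)\Big|,$$
summing over $2\le j\le\log_2t$ and $u\ge j^{-6}$. For $g=f$ the inner sums are martingales, with increments of variance $O(j^{12})$. Hence
$$\mathbb E\Xi_t(\tilde f_t)=\mathbb E\Xi_t(f)\lesssim t^{-1/2}\log^8(t+1).\tag{13}$$

Let $t$ lie in a calm stage $j$, and let $\operatorname{avg}_r$ denote the average over stage $j-1$. That stage has $\gtrsim t$ rounds. Since $\tilde f_t\le\tilde f_t^*$,
$$G_t\lesssim\operatorname{avg}_r\int\Delta\,d\nu_r+\Xi_t(f)+\Xi_t(\tilde f_t).\tag{14}$$

Suppose now that $a^*\in U_{j-1}$ and $a_r\in V_r$. Let $I$ be the level-$(j-2)$ cell containing $a_r$. By (9) and Lemma 3(a),
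$$\Delta(a_r)\le2K_1\epsilon_{j-2}+K_1d_r(a^*)+e_r+K_1\epsilon_{j-2}\big(\zeta_I+\zeta_{I,r}(\tilde f_r)\big).$$
Therefore $\Delta(a_r)$ is at most $\theta_I\epsilon_{j-2}$ plus twice the last three terms. Multiply by $\chi_r(a_r)$ and integrate over the sample $\tilde f_r$. For calm $j$ this gives
$$\int\Delta\,d\nu_r\lesssim\epsilon_j(\bar\theta_j+\xi_j)+d_r(a^*)+j^6\,\mathbb E[e_r\mid f,\mathcal H_{r-1}].\tag{15}$$
Here, with sums over level-$(j-2)$ cells and $I^*$ the one containing $a^*$,
$$\bar\theta_j=\frac1{|U_{j-2}|}\sum_{I\subset U_{j-2}}|I|\theta_I,\qquad\xi_j=j^{12}\Big(\sum_I|I|\zeta_I+\sup_r\mathbb E[\zeta_{I^*}\mid\mathcal H_{r-1}]\Big).$$
The last term of $\xi_j$ comes from exchangeability. The variable $\xi_j$ does not depend on $u$. By (4) and Doob's inequality, $\|\xi_j\|_2\lesssim j^{-2}$.

**Step 3: summation.** The pathwise inequalities above hold for all $u$ simultaneously, so we may take $u=u^*$. In stages that are not calm, use (9) with $h_t(a^*)\le\epsilon_j$. In calm stages, use (14) and (15).

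By (11), $\bar\theta_j\le K_0$ and Lemma 1(b), we have $\sum_j\omega_j\bar\theta_j\lesssim(u^*)^{-\alpha}$. Together with (12), the terms proportional to $\epsilon_j$ contribute at most a constant times
$$(u^*)^{-2\alpha}+(u^*)^{-\alpha}\sum_j\xi_j.$$
This has bounded expectation by (10) and Cauchy–Schwarz.

The remaining terms contribute at most a constant times
$$\sum_tw_t\Big(\mathbb Ed_t(a^*)+\mathbb Ee_t+\mathbb E\Xi_t(f)+\frac1t\sum_{r<t}\big[\mathbb Ed_r(a^*)+(\log t)^6\,\mathbb Ee_r\big]\Big).$$
This is bounded by Lemma 4, (13), $\beta>1/2$, and $\sum_{t>r}w_t/t\lesssim w_r$. ∎

### B.4 Completing the proof

By (7),
$$\Delta(a_t)\le K_1h_t(a_t)+G_t+K_1d_t(a_t)+e_t.$$
If $\Delta(a_t)>K_0h_t(a_t)$, the first term can be absorbed into the left side. In either case,
$$\Delta(a_t)\le\theta_{I_t(a_t)}h_t(a_t)+2\big(G_t+K_1d_t(a_t)+e_t\big).$$
Lemmas 4 and 5 bound the weighted sum of the bracket.

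For the first term, an active cell gains at most $n_j+1$ in $\Lambda$. Apply (3) to its parent, and then Lemmas 1(a) and 2:
$$\sum_tw_t\mathbb E[\theta_{I_t(a_t)}h_t(a_t)]\lesssim1+\mathbb E\sum_I\theta_I|I|\inf_I(p^*)^\beta\lesssim1+\mathbb E\int(p^*)^\beta\lesssim1.\qquad∎$$

*The case $M=0$.* Lemma 1 then holds with $\theta_I/\ell_j$ in place of $\theta_I$. Shells more than $2\ell_j$ levels below $I$ add only $O((j+3)^{-2})$ to $\theta_I$. For the other shells, each member of $\mathcal C$ is charged with bounded total weight. In both applications of the lemma we have $\log\log(t+20)\gtrsim\ell_j$. So the proof goes through after dividing $w_t$ by $\log\log(t+20)$.

## Appendix C: Proof of Theorem 2

### C.1 The algorithm

Let $A$ be a large integer and $\kappa=C+2s+(2s+1)L$. The algorithm keeps an *incumbent* action, initially arbitrary. Pass $j=1,2,\dots$ has four steps.

1. Play the incumbent $Aj\epsilon_j^{-2}$ times. Let $v$ be the mean reward minus $\epsilon_j$.

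2. Set $X_0=[0,1]$. For $i=0,\dots,j$, let $N_i$ be the number of level-$i$ cells meeting $X_i$, and do the following.
   - In each such cell $I$, choose $s$ points of $X_i\cap I$ whose absolute Vandermonde determinant is at least half its supremum. Take all the points if there are fewer than $s$.
   - Play each point $A(j-i+1)\epsilon_i^{-2}$ times, and let $\hat f_i$ be the Lagrange interpolant of the means on $I$.
   - Put $X_{i+1}=\{x\in X_i:\hat f_i(x)\ge v-\kappa\epsilon_i\}$.

3. From each level-$j$ cell $I$ meeting $X_j$, take a point of $X_j\cap I$ that maximises $\hat f_j$ to within $\epsilon_j$. Add the incumbent. Duplicate some entrants once so that their number is a power of two, and hold a knockout tournament. In its $r$-th round, each contestant is played $\lceil(3/2)^r\epsilon_j^{-2}\rceil$ times. The larger mean wins, with ties broken at random. The champion is the new incumbent.

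4. Play the new incumbent $P_j=\sum_{i\le j}4^{j-i}N_i\epsilon_i^{-2}$ times.

It suffices to show that $\sum_tt^{-\beta}\mathbb E\Delta(a_t)\lesssim1$ for each fixed $f$.

### C.2 Moment bounds

Take $K_0=C$. Let $\bar N_i=q^i\mu_i$ be the number of level-$i$ cells meeting $\{\Delta\le C\epsilon_i\}$. Let $q^i\nu_i$ be the number meeting shell $i$. The sequence $\mu_i$ is nonincreasing, and Lemma 1(b) gives
$$\sum_i\nu_i\mu_i^{-\beta}\lesssim1.\tag{16}$$
Put $D_j=\sum_{i\le j}4^{j-i}\bar N_i\epsilon_i^{-2}$.

Draw independent noise streams in advance for step 1 and for each cell and node in each pass. Let $\bar\eta_I$ be the largest absolute noise average at the $s$ nodes of a level-$i$ cell $I$. By Cramer's rule, the Lagrange basis is bounded by 2 on $X_i\cap I$. On this set, therefore,
$$|\hat f_i-f|\le2s\bar\eta_I+(2s+1)L\epsilon_i.\tag{17}$$

Say that $I$ *fails* if $\bar\eta_I>\epsilon_i$, and that step 1 fails if its noise average exceeds $\epsilon_j$. Given any small $\delta$, we can choose $A$ so that these events have probabilities at most $\delta(2q)^{i-j}$ and $\delta2^{-j}$ respectively. By (17), a point with $\Delta\le C\epsilon_i$ belongs to $X_i$ unless step 1 or one of its cells fails. This exception has probability at most $3\delta$, independently of earlier passes.

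*The incumbent.* Let $g_j$ be its gap after pass $j$. Unless the exception occurs for $a^*$, some entrant has gap $O(\epsilon_j)$. In any case one entrant has gap $g_{j-1}$.

Follow the best entrant's path through the bracket. Each duel increases the gap by at most the absolute difference of its two noise averages. Thus
$$\|g_j\|_{16}\le(3\delta)^{1/16}\|g_{j-1}\|_{16}+O(\epsilon_j).$$
For small $\delta$, this gives $\|g_j\|_{16}\lesssim\epsilon_j$.

*The survivors.* In pass $j$ put $Y_I=\sup_{X_i\cap I}\Delta$ and $S_i=\sum_IY_I$, summing over level $i$. The bound on $g_{j-1}$, and (17) for the parent of $I$, give $\|Y_I\|_{16}\lesssim\epsilon_i$.

So $X_i\cap I$ meets shell $k<i$ with probability $O((\epsilon_i/\epsilon_k)^{16})$. At most $q^{\max(i,k)}\nu_k$ level-$i$ cells meet shell $k$. Minkowski's inequality yields
$$\|S_i\|_4\lesssim\sum_kq^k\epsilon_k\nu_k\min\{1,\epsilon_i/\epsilon_k\}^3,\qquad\|N_i\|_4\lesssim\sum_{k\le i}\bar N_k(\epsilon_i/\epsilon_k)^3.\tag{18}$$
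In particular, $\|P_j\|_4\lesssim D_j$.

*Elapsed time.* Each cell counted by $\bar N_i$ is counted by $N_i$ with probability at least $1-3\delta$. By Markov's inequality, $P_j<D_j/2$ has probability at most $6\delta$ given the earlier passes. The chance that this happens in $m$ consecutive passes is at most $(6\delta)^m$.

Also $D_{j+1}\le(4+q^{2s+1})D_j$. For small $\delta$, the first round $t_j$ of pass $j$ therefore satisfies
$$\|t_j^{-\beta}\|_4\lesssim D_j^{-\beta}.\tag{19}$$

### C.3 Summing the regret

In a duel, the difference of the noise averages is symmetric. So the worse action wins with probability at most $1/2$, and the expected average gap of the contestants does not increase.

Conditionally on everything before the tournament, its expected regret is thus $O(\epsilon_j^{-2}(S_j+g_{j-1}))$. The champion's conditional expected gap satisfies
$$\bar g_j\le2(S_j+g_{j-1})/(N_j+1).\tag{20}$$

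By (19), the weighted regret of steps 1–3 is at most a constant times
$$D_j^{-\beta}\Big(j\epsilon_j^{-1}+\sum_{i\le j}(j-i+1)\epsilon_i^{-2}\|S_i\|_4\Big).\tag{21}$$
The first term is at most $j\epsilon_j^{2\beta-1}$, which is summable. By (18), the sum inside the bracket is at most a constant times
$$\sum_{k\le j}(j-k+1)q^{(s+1)k}\nu_k+\epsilon_j^{-2}\sum_{k>j}q^{-(s-1)k}\nu_k.$$
For $k\le j$ we have $D_j^\beta\ge2^{j-k}q^{(s+1)k}\mu_k^\beta$. For $k>j$ we have $D_j^\beta\ge q^{(s+1)j}\mu_k^\beta$. The second part of (21) is therefore
$$\lesssim\sum_k(|j-k|+1)2^{-|j-k|}\nu_k\mu_k^{-\beta}.$$
Its sum over $j$ is bounded by (16).

By Hölder's inequality, step 4 contributes $O(D_j^\alpha\|\bar g_j\|_2)$. Since $D_jq^{-(2s+1)j}=\sum_{i\le j}(4q^{-2s-1})^{j-i}\mu_i$, fact (2) gives
$$D_j^\alpha\epsilon_j\lesssim\mu_j^\alpha+z_j.$$
Passes with $\mu_j^\alpha\le z_j$ contribute $O(1)$ in total, because $\|\bar g_j\|_4\lesssim\epsilon_j$. In all other passes, $D_j\lesssim\bar N_j\epsilon_j^{-2}$.

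For those passes, let $n(I)\le q^{j-i}$ be the number of cells counted by $\bar N_j$ inside the level-$i$ cell $I$. Unless step 1 fails, the number of these cells that are lost is at most $\sum_In(I)\mathbb 1\{I\text{ fails}\}$. This sum has mean and variance at most $2\delta\bar N_j$. By Chebyshev's inequality,
$$\mathbb P(N_j<\bar N_j/2)\lesssim2^{-j}+1/\bar N_j.$$
Use (20) outside this event and Hölder's inequality on it:
$$D_j^\alpha\|\bar g_j\|_2\lesssim D_j^{-\beta}\epsilon_j^{-2}(\|S_j\|_4+\epsilon_j)+\mu_j^\alpha\big(2^{-j/4}+\bar N_j^{-1/4}\big).$$
The first term is bounded by (21). The second is at most $2^{-j/4}+q^{-j/4}$, as $\alpha\ge1/4$. ∎

## Appendix D: Proofs of the Regret Lower Bounds

For an interval $I$, put $\psi_I(x)=c_0|I|^s(y(1-y))^s$ on $I$, where $y=(x-\inf I)/|I|$, and $\psi_I=0$ elsewhere. Fix $c_0\le\min(1,C)$ so small that every sum of such bumps on disjoint intervals has $(L/2)$-Lipschitz derivatives up to order $M$. Note that
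$$\psi_I(x)\ge c_0\big(\operatorname{dist}(x,\partial I)/2\big)^s,\qquad x\in I.\tag{22}$$

### D.1 Proof of Theorem 3

**The prior.** It is a mixture of components indexed by the large powers of two $K$. By Cauchy condensation, applied twice, $\sum_KK\varphi(2^K)<\infty$. We can therefore choose mixture weights $\varpi_K$ with
$$\varpi_K\gtrsim1/K,\qquad\frac{\varpi_K}{K\varphi(2^K)}\to\infty.$$

In component $K$, select each cell of levels $K,\dots,2K-1$ independently with probability $\theta=1/(2K)$. Call the maximal selected cells *dips*. Independently draw $X_0$ uniformly from $[0,1]$. Let $X=X_0$ if $X_0$ lies in no dip, and otherwise let $X$ be the left endpoint of its dip. Put
$$f(x)=\frac CK-\sum_{\text{dips }I}\psi_I(x)-\delta_K(x-X)^2,\qquad0\le\delta_K\le\min\Big\{\frac C{8K},\frac L4\Big\}.$$
For large $K$, this function lies in $\mathcal F$, takes values in $[3C/(4K),C/K]$, and is maximised at $X$. The maximiser is unique when $\delta_K>0$.

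We view TS as sampling all the latent variables and playing the sampled $X$. We first analyse component $K$ with $\delta_K=0$ and the other $\delta$'s arbitrary. Until (25), probabilities are conditional on component $K$ being true.

**Other components.** Let $Q_t$ be the posterior weight that TS gives to component $K$ in round $t$. The average reward tests this component against the rest with error at most $2e^{-c(t-1)/K^2}$. The unconditional mean of $Q_t(1-Q_t)$ is at most the error of any test. Hence
$$\mathbb E(1-Q_t)\lesssim Ke^{-ct/K^2}.\tag{23}$$
In particular, TS samples other components $O(K^3)$ times in expectation.

**One cell.** Fix a cell $J$ of level $j\in[K,2K)$, and a child $J'$ touching neither endpoint of $J$. Define three events:

- $\mathcal N$: no selected cell contains $J'$;
- $\mathcal N^+$: $J$ is the only selected cell containing $J'$;
- $\mathcal B$: some selected cell contains $J$.

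Then $\mathbb P(\mathcal N)\ge1/2$, $\mathbb P(\mathcal N^+)\ge\theta/2$ and $\mathcal N^+\subset\mathcal B$. Put $y_t=\mathbb P(\mathcal N\mid\mathcal H_{t-1})$. We claim that, for a small constant $c_1>0$,
$$\mathbb E[\mathbb 1_{\mathcal B}y_t]\ge\theta/8\qquad\text{whenever }t\le c_1q^{(2s+1)j}\log j.\tag{24}$$

We may suppose $\mathbb E[\mathbb 1_{\mathcal B}y_t]\le\theta$. Since $\mathcal N^c\subset\mathcal B\cup\{J'\text{ selected}\}$,
$$\mathbb E[\mathbb 1_{\mathcal N}(1-y_t)]=\mathbb E[y_t(1-y_t)]=\mathbb E[\mathbb 1_{\mathcal N^c}y_t]\le2\theta.$$
Therefore $\mathbb P(y_t<1/2\mid\mathcal N)\le8\theta$.

Because $\delta_K=0$, the variable $X_0$ is independent of the selections and the history jointly. Moreover, $X\in\operatorname{int}J$ implies $X_0\in J$. A posterior sample from component $K$ thus plays in $\operatorname{int}J$ with probability at most $|J|$. Given $\mathcal N^+$, the expected number of plays there before round $t$ is at most $t|J|+O(K^3/\theta)$.

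Couple the latent variables under $\mathcal N$ and $\mathcal N^+$ by changing only whether $J$ is selected. The two reward functions differ only in $\operatorname{int}J$, and by at most $\epsilon_j$. By convexity and the chain rule, the relative entropy of the history under $\mathcal N^+$ from that under $\mathcal N$ satisfies
$$\mathrm{KL}\le\tfrac12\epsilon_j^2\big(t|J|+O(K^4)\big)\le\tfrac12c_1\log(2K)+o(1).$$
The data-processing inequality now gives, for large $K$,
$$\mathbb P(y_t<1/2\mid\mathcal N^+)\le\frac{\mathrm{KL}+\log2}{\log(1/(8\theta))}\le\frac12.$$
This proves (24).

**Regret.** On $\mathcal B$, (22) gives $\Delta\gtrsim\epsilon_j$ throughout $J'$. TS plays in $J'$ with conditional probability at least $Q_ty_t|J'|$. For $t\ge K^3$, (23) is at most $\theta/16$. Sum over the level-$j$ cells $J$ and remove the conditioning on the component. This gives
$$\mathbb E\Delta(a_t)\gtrsim\frac{\varpi_K}K\,\epsilon_j,\qquad K^3\le t\le c_1q^{(2s+1)j}\log j.\tag{25}$$

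Given a large $T$, let $j$ be minimal with $T\le c_1q^{(2s+1)j}\log j$, and take $K$ with $K\le j<2K$. Then $\epsilon_j\gtrsim(\log\log T/T)^\alpha$ and $T\ge\max\{2^K,2K^3\}$. Hence
$$BR(T)\gtrsim\frac{\varpi_K}K\,T^\beta(\log\log T)^\alpha.\tag{26}$$

**Removing ties.** Each $K$ serves finitely many horizons in (26). Fix the $\delta_{K'}$ with $K'<K$, and let $\sup_{K'\ge K}\delta_{K'}\to0$. The Gaussian likelihoods and posterior normalisers converge pointwise, and so does the joint density of the latent variables, samples and rewards. The gaps converge uniformly. By Scheffé's lemma, $BR(T)$ converges at each of these horizons.

So (26) persists, with half the constant, whenever that supremum is small enough. Choose positive $\delta_K$ successively, each subject to the finitely many restrictions obtained so far. Then (26) holds for all large $T$ with unique maximisers. Since $\varphi(T)\le\varphi(2^K)=o(\varpi_K/K)$, the theorem follows. ∎

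For the first lower bound in (1), use a single component with weight one. Take the largest $K$ whose horizons are all at most $N$, so that $K\asymp\log N$. The sum of $1/T$ over these horizons is of order $K$, and (26) gives $(\log\log N)^\alpha$.

### D.2 Proof of Theorem 4

For $T=2^k$, divide $[0,1]$ into $n=2\lceil T^{1/(2s+1)}\rceil$ equal intervals. Take $f=\psi_I$ for a uniformly chosen interval $I$, and let $h=c_0(4n)^{-s}$ be its height.

Compare with the zero function, using the chain rule, Pinsker's inequality and Jensen's inequality. The expected fraction of plays in the correct interval is at most
$$\frac1n+\sqrt{\frac{h^2T}{4n}}\le\frac34.$$
Every algorithm therefore has Bayesian regret at least $hT/4\gtrsim T^\beta$ under this prior.

Mix these priors with weights $\varpi_k$ satisfying $\varpi_k/\varphi(2^k)\to\infty$. This is possible because $\sum_k\varphi(2^k)<\infty$. For $2^k\le T<2^{k+1}$ we get $BR^*(T)\gtrsim\varpi_kT^\beta$. This proves the theorem, and also the second lower bound in (1). ∎
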